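\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{[\![#1]\!]}

\begin{document}

\title{Optimal Acceleration of Mini-batch SARAH and SVRG\\ by Step Size Rules Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance-reduced methods SARAH and SVRG minimize a strongly convex average of $n$ smooth convex functions with $O((n+\kappa)\log(1/\varepsilon))$ component gradients, where $\kappa$ is the condition number. The optimal dependence, $n+\sqrt{n\kappa}$, is known to be attainable by adding momentum or proximal steps. We show that changing the step sizes suffices. We construct a tilted Chebyshev (TC) rule that inserts long steps into these methods and remains stable under their sampling noise, even with mini-batches of size one. On quadratic objectives, a predetermined TC schedule gives SVRG the complexity $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$, and gives SARAH the same complexity up to a factor $\log\log n$. With an acceptance test, the same bounds hold for every twice continuously differentiable objective, after an initial cost independent of $\varepsilon$. For SARAH on quasi-self-concordant objectives, which include logistic regression, we bound this initial cost too, and it has the optimal dependence on $n$ and $\kappa$ up to logarithms.
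\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{ariance} reduction is the standard way to obtain linear convergence from stochastic gradients of a finite sum. With a constant step size, SVRG \cite{svrg,proxsvrg}, its mini-batch form \cite{ms2gd}, SAGA \cite{saga} and SARAH \cite{sarah} reach accuracy $\varepsilon$ with $O((n+\kappa)\log(1/\varepsilon))$ component gradients. For ill-conditioned problems, where $\kappa\gg n$, this is not the best possible. Accelerated methods replace $n+\kappa$ by $n+\sqrt{n\kappa}$ \cite{catalyst,katyusha,lanzhou}, which matches the lower bounds \cite{woodworth,arjevani}.

Yang, Chen and Wang \cite{source} proposed to accelerate mini-batch SARAH (MB-SARAH) \cite{mbsarah} in a simpler way: keep the iteration and choose better step sizes. They use a random Barzilai--Borwein (RBB) rule and report good numerical results. Their convergence statement, however, assumes parameters that keep every RBB step at most $1/L$, where $L$ is the smoothness constant, and it needs inner loops of length of order at least $\kappa$. Steps of this size cannot improve the dependence on $\kappa$, even on a quadratic with identical components. This leaves the question behind their work: \emph{can a step size rule give a variance-reduced method the optimal complexity?}

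There are two obstacles. First, some regularity beyond smoothness is needed, at least for predetermined steps. If all components are equal, SARAH is gradient descent, for which no predetermined nonnegative schedule attains the rate $\sqrt\kappa$ on all smooth strongly convex functions \cite{liuye}. Second, there is noise. Chebyshev steps do attain $\sqrt\kappa$ on quadratics \cite{young}, but some of them are about $\kappa$ times longer than the usual step. Such a step amplifies earlier sampling errors, the amplified errors increase the variance of later gradient estimates, and the next long step amplifies these in turn. We cannot suppress this feedback with polynomially larger batches, since that would destroy the optimal complexity.

Our contributions are the following.
\begin{itemize}
\item[1)] We construct the tilted Chebyshev step size rule, which gives the methods MB-SARAH-TC and MB-SVRG-TC. They use the usual gradient estimates, nonnegative scalar step sizes and a fixed batch size. We prove that one cycle of the rule makes as much progress, up to a constant, as a regularized Newton step (Theorem~\ref{th:cycle}).
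\item[2)] On quadratic objectives, MB-SVRG-TC has complexity $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$, with no further logarithm. MB-SARAH-TC, which does no averaging, loses only a factor $\log\log n$ (Theorem~\ref{th:quad}). To our knowledge, no step size rule was known to achieve this, even for least squares.
\item[3)] The same bounds hold for every $C^2$ objective, up to an additive term independent of $\varepsilon$ (Theorem~\ref{th:c2}). For MB-SARAH-TC on quasi-self-concordant objectives we prove a global bound (Theorem~\ref{th:qsc}). This covers logistic regression, the test problem of \cite{source}.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:alg} describes the methods and Section~\ref{sec:conv} analyzes them. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

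Notations: $\|x\|$ is the Euclidean norm, and $\|x\|_Q=(x^TQx)^{1/2}$. For a random scalar or vector $X$, we write $\rms{X}=(\E\|X\|^2)^{1/2}$. The exponent of $2$ in an integer $t\ge1$ is its valuation $\nu(t)$, and $\nu(0)=\infty$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Related Work}
\label{sec:related}

Tan et al.\ \cite{tan} brought the Barzilai--Borwein step \cite{bb} into SVRG. Versions for SARAH were studied in \cite{source,tunefree}. These rules reduce tuning, but their guarantees do not improve on $n+\kappa$.

The bound $n+\sqrt{n\kappa}$ is attained by Katyusha \cite{katyusha}, by the primal--dual method of Lan and Zhou \cite{lanzhou} and, up to logarithms, by Catalyst \cite{catalyst}. All three use extrapolation. Point-SAGA \cite{pointsaga} attains it without momentum, but needs the proximal map of each component. When $\kappa$ is at least of order $n$ and $\varepsilon$ is small, Woodworth and Srebro \cite{woodworth} proved the lower bound $\Omega(n+\sqrt{n\kappa}\log(1/\varepsilon))$ for all randomized algorithms. Lower bounds of this order hold already on quadratics for broad classes of incremental methods \cite{lanzhou,arjevani}. We use the word ``optimal'' in the sense of these results.

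Acceleration of deterministic gradient descent by step sizes goes back to Young \cite{young}. Lebedev and Finogenov \cite{lebedev} found stable recursive orderings of the Chebyshev steps, and Agarwal, Goel and Zhang \cite{agarwal} analyzed them under additive perturbations. Our ordering and the block identity \eqref{eq:block} come from this line of work. Necoara \cite{necoara} used Chebyshev steps in randomized block Kaczmarz methods and accelerated the convergence of the mean iterate, which does not control the expected error.

For general smooth strongly convex functions, the silver schedule of Altschuler and Parrilo \cite{silver} has complexity $O(\kappa^{0.787}\log(1/\varepsilon))$. The silver exponent is optimal for predetermined schedules \cite{yeliu,liuye,jeong}. In the convex setting, adaptive and randomized rules have recently improved on it \cite{adaptive,randomized}. Random steps give full asymptotic acceleration on separable functions \cite{arcsine}. These results use exact gradients.

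For nonquadratic objectives we use quasi-self-concordance, introduced by Bach \cite{bach}. Our outer loop borrows from Doikov's regularized Newton method \cite{doikov}: regularization proportional to the gradient norm, a decrease test involving the new gradient, and a count based on ratios of gradient norms.

\section{Problem Formulation and Background}
\label{sec:problem}

We consider
\begin{equation}
\min_{w\in\R^d}\ P(w)=\frac1n\sum_{i=1}^n f_i(w).
\end{equation}
Fix a batch size $1\le b\le n$ and put $m=\lceil n/b\rceil$. A mini-batch $S$ is a uniformly random subset of $\{1,\dots,n\}$ of size $b$, drawn afresh at each step, and $P_S=\frac1b\sum_{i\in S}f_i$.

\begin{assumption}\label{as1}
Each $f_i$ is convex with an $L$-Lipschitz gradient, and $\nabla P$ is $(L/b)$-Lipschitz.
\end{assumption}

The second condition is automatic for $b=1$. For any other $b$, it holds after $L$ is replaced by $\max\{L,bL_P\}$, where $L_P$ is the smoothness constant of $P$.

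\begin{assumption}\label{as2}
$P$ is twice continuously differentiable and $\mu$-strongly convex.
\end{assumption}

These two assumptions are in force throughout. Let $w_*$ be the minimizer, $P_*=P(w_*)$ and $\kappa=L/\mu$. The next assumption is used only in Theorem~\ref{th:qsc}.

\begin{assumption}[Quasi-self-concordance]\label{as3}
There is $M>0$ such that $\nabla^2P(w')\preceq e^{M\|w'-w\|}\nabla^2P(w)$ for all $w,w'$.
\end{assumption}

The sampling error $\xi(w',w)=\nabla P_S(w')-\nabla P_S(w)-\nabla P(w')+\nabla P(w)$ has mean zero. By cocoercivity of each $\nabla f_i$,
\begin{equation}\label{eq:var}
\E\|\xi(w',w)\|^2\le\frac1{bn}\sum_{i=1}^n\|\nabla f_i(w')-\nabla f_i(w)\|^2
\le\frac Lb\,(\nabla P(w')-\nabla P(w))^T(w'-w).
\end{equation}

We write $\mathrm{SARAH}(w_0,\eta)$ for the output $w_m$ of one outer loop of MB-SARAH with step size $\eta$:
\[
v_0=\nabla P(w_0),\qquad w_{k+1}=w_k-\eta v_k,\qquad v_{k+1}=v_k+\nabla P_S(w_{k+1})-\nabla P_S(w_k).
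\]
We call this an \emph{epoch}. Cost means the number of component gradients or values evaluated, so an epoch costs $O(n)$.

\section{The Algorithm}
\label{sec:alg}

\subsection{Tilted Chebyshev Step Size}

Define angles by $a_0=0$, $a_{2t}=a_t/2$ and $a_{2t+1}=\pi/2-a_t/2$. Put $h_0=0$ and, for $t\ge1$,
\begin{equation}\label{eq:rule}
\chi_t=\frac1{\sin^2a_t},\qquad h_t=H(\chi_t),\qquad H(\chi)=\frac{\chi}{8}\Big(1+\frac1{\ln(e\chi)}\Big).
\end{equation}
The values $h_1,\dots,h_8$ are approximately $0.25$, $0.40$, $0.40$, $1.15$, $0.27$, $1.15$, $0.27$, $4.05$. Since $2^{\nu(t)}a_t\in[\pi/4,\pi/2]$, we have
\begin{equation}\label{eq:size}
\tfrac25\,4^{\nu(t)}\le\chi_t\le2\cdot4^{\nu(t)},\qquad
\max\{\tfrac14,\tfrac1{20}4^{\nu(t)}\}\le h_t\le\tfrac12\,4^{\nu(t)}\qquad(t\ge1).
\end{equation}

The numbers $\chi_t$ are Chebyshev steps. The last factor in $H$ is the \emph{tilt}. It lies between $1$ and $2$, so it changes the total step length only by a constant factor. Its purpose is to make errors decay over arbitrary windows of consecutive steps.

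After a long step the gradient can be large, and the error that SARAH makes early in an epoch persists until the epoch ends. We therefore follow each long step by a short warm-up. Let $J=O(\log\log(n+2))$ be the least positive integer with $2^{1-(4/3)^J}\le1/m$, and put $\sigma_j=2^{1-(4/3)^{J-j}}$ for $0\le j\le J$. Then
\begin{equation}\label{eq:sigma}
\sigma_0\le\frac1m,\qquad\sigma_J=1,\qquad\sum_{j=1}^J\sigma_j\le C,\qquad
\sum_{j=1}^J\frac{\sigma_j^{3/2}}{\sigma_{j-1}}=2^{1/3}\sum_{j=1}^J\sigma_j^{1/6}\le C.
\end{equation}

\subsection{The Proposed Method}

The method uses a small absolute constant $\theta$ and large absolute constants $C_0,C_1,C_2$, which are fixed in the proofs. A \emph{cycle} has a horizon $T>0$ and consists of $N$ \emph{rounds}. We call $N\in\{1,2,4,\dots\}$ \emph{admissible} for $T$ if
\begin{equation}\label{eq:adm}
\frac{T}{mN^2}\le\frac{\theta b}{L}.
\end{equation}

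\begin{algorithm}[h]
\caption{$\mathrm{Cycle}(w,T,N)$}\label{alg:cycle}
\begin{algorithmic}
\State $\tau=T/N^2$, $x_0=w$
\For{$t=0$ {\bfseries to} $N-1$}
\State $x=x_t-h_t\tau\nabla P(x_t)$
\For{$j=1$ {\bfseries to} $J$}
\State $x=\mathrm{SARAH}(x,\sigma_j\tau/m)$
\EndFor
\State $x_{t+1}=x$
\EndFor
\State \Return $x_N$
\end{algorithmic}
\end{algorithm}

The long step is itself an epoch in which only the first step size is nonzero. Thus Algorithm~\ref{alg:cycle} is MB-SARAH with a particular step size sequence.

In the SVRG version, round $t$ is a single SVRG outer loop with snapshot $x_t$, a long first step and a tail-averaged output:
\begin{equation}\label{eq:svrg}
w_0=x_t-h_t\tau\nabla P(x_t),\quad
w_{k+1}=w_k-\frac\tau m\big(\nabla P_S(w_k)-\nabla P_S(x_t)+\nabla P(x_t)\big),\quad
x_{t+1}=\frac1m\sum_{k=m}^{2m-1}w_k.
\end{equation}
\emph{In all cost bounds for the SVRG version, $J$ means $1$.} A cycle costs $O(JnN)$. For the least admissible $N$, this is
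\begin{equation}\label{eq:cost}
O\big(J(n+\sqrt{nLT})\big).
\end{equation}

On quadratic objectives we simply repeat the cycle with $T=1/\mu$. On other objectives we safeguard it as in Algorithm~\ref{alg:main}. For a cycle started at $w$, put
\[
\ell=\log_2(2N),\qquad\rho=C_0\ell^{18}T\|\nabla P(w)\|.
\]
For the SARAH version, let $\beta_t=\tau(h_t+\sum_{j=1}^J\sigma_j)$ be the sum of the step sizes in round $t$, and put
\[
\Omega=\sum_{t=0}^{N-1}\Big(\beta_t\|\nabla P(x_t)\|+N\|x_{t+1}-x_t+\beta_t\nabla P(x_t)\|\Big).
\]
This quantity is computed along the way and is used only to keep the iterates from drifting away from $w_*$.

\begin{algorithm}[h]
\caption{MB-SARAH-TC (MB-SVRG-TC uses \eqref{eq:svrg} and $M=0$)}\label{alg:main}
\begin{algorithmic}
\State \textbf{Parameters:} batch size $b$, initial point $\widetilde w_0$, constants $L$, $\mu$ and $M\ge0$.
\State $B=C_2\ln^{52}\!\big(e\kappa(1+M\|\nabla P(\widetilde w_0)\|/\mu)\big)$
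\For{$i=1,2,\dots$}
\State $g=\nabla P(\widetilde w_{i-1})$, $T_i=1/(\mu+BM\|g\|)$; call the cycle \emph{damped} if $BM\|g\|>\mu$
\State Choose the least $N$ admissible for $T_i$, subject to $N\ge B$ if the cycle is damped
\State $w=\mathrm{Cycle}(\widetilde w_{i-1},T_i,N)$
\State Accept if $T_i\|\nabla P(w)\|^2\le C_1\min\{P(\widetilde w_{i-1})-P(w),\,T_i\|g\|^2\}$ and, for a damped cycle, $\Omega\le\rho$
\State $\widetilde w_i=w$ if the cycle is accepted; otherwise $\widetilde w_i=\widetilde w_{i-1}-g/L$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Remark:} A rejected cycle is discarded, like a rejected trial in a line search, and its cost is counted. No Hessian is ever computed.

\section{Convergence Analysis}
\label{sec:conv}

We first study one cycle, started at $w$, with an admissible $N$. Let $A=\nabla^2P(w)$. Let $\mathcal B$ be a closed ball centered at $w$, possibly all of $\R^d$, such that
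\begin{equation}\label{eq:stable}
(1-\delta)A\preceq\nabla^2P(x)\preceq(1+\delta)A\qquad(x\in\mathcal B).
\end{equation}
For a quadratic, $\delta=0$ and $\mathcal B=\R^d$. In the lemmas and in the proof of Theorem~\ref{th:cycle}, we multiply all $f_i$ by $\tau$. Thus $\tau=1$, $T=N^2$ and $\|A\|\le L/b\le\theta m$.

To handle iterates that leave $\mathcal B$, let $\pi$ be the projection onto $\mathcal B$ in the norm $\|\cdot\|_A$, and put
\[
G(x)=\nabla P(\pi(x))+A(x-\pi(x)).
\]
By \eqref{eq:stable} and the nonexpansiveness of $\pi$, for all $x,x'\in\R^d$,
\begin{equation}\label{eq:G}
G(x')-G(x)=A(x'-x)+A^{1/2}z\quad\text{with}\quad\|z\|\le\delta\|x'-x\|_A.
\end{equation}
The \emph{extended run} uses $G$ for full gradients. It replaces $\nabla P_S(x')-\nabla P_S(x)$ by $G(x')-G(x)+\xi$, where $\xi=\xi(x',x)$ if $x,x'\in\mathcal B$ and $\xi=0$ otherwise. Given the past, $\xi$ has mean zero, and for $\delta\le1$, \eqref{eq:var} gives
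\begin{equation}\label{eq:var2}
\E\|\xi\|^2\le2\theta m\|x'-x\|_A^2.
\end{equation}
If the extended run stays in $\mathcal B$, it coincides with the actual run.

Put $\varphi(\lambda)=\min\{1,\lambda\}$ and $\Phi=\varphi(A)$. Without noise and nonlinearity, round $t$ multiplies the gradient by $p_t(A)$, where $p_t(\lambda)=\psi(\lambda)(1-h_t\lambda)$ and
\[
\psi(\lambda)=\prod_{j=1}^J\Big(1-\frac{\sigma_j\lambda}m\Big)^m\ \text{ for SARAH},\qquad
\psi(\lambda)=\frac1m\sum_{k=m}^{2m-1}\Big(1-\frac\lambda m\Big)^k\ \text{ for SVRG}.
\]
Here and below $0<\lambda\le m$. In both cases $0\le\psi(\lambda)\le e^{-\lambda}$ and $1-\psi(\lambda)\le C\lambda$. Write
\[
p_{s,t}=\prod_{s<r<t}p_r,\qquad h_{s,t}=\max_{s<r<t}h_r,\qquad p=\prod_{t=0}^{N-1}p_t=\psi\,p_{0,N},
\]
with empty products equal to $1$ and empty maxima equal to $0$.

The first lemma describes how an error propagates through any window of the schedule.

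\begin{lemma}\label{lem:window}
Let $0\le s<t$, $k=t-s$ and $0\le\alpha\le2$. With $\Gamma(k)=C\log_2^{16}(2k)$,
\[
\varphi(\lambda)^\alpha|p_{s,t}(\lambda)|\le\frac{\Gamma(k)}{k^{2\alpha}}\Big(1+\frac{h_{s,t}}{k^2}\Big),
\qquad\text{and}\qquad|p(\lambda)|\le\frac1{1+N^2\lambda/32}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

The second lemma bounds the error created in one round.

\begin{lemma}\label{lem:round}
Let $\theta$ be small enough, and let $\delta\le\sqrt\theta$ for SARAH or $\delta\le\sqrt{\theta/m}$ for SVRG. Condition on the starting point $x$ of round $t$ of the extended run. Put $g=G(x)$, $h=h_t$ and $y=h\|g\|_\Phi+\|\Phi g\|_{A^{-1}}$. Then the end point $x'$ satisfies
\begin{gather*}
x'-x=-A^{-1}(I-p_t(A))g+\zeta,\qquad G(x')=p_t(A)g+A\zeta+A^{1/2}z,\\
\rms{\zeta}+\rms{A\zeta+A^{1/2}z}\le C\sqrt\theta\,y,\qquad\rms{z}\le C\delta y.
\end{gather*}
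Moreover, the iterates $w_k$ of the round satisfy $\rms{\max_k\|w_k-x\|}\le C(1+h)\|g\|$. The constants do not depend on $\theta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

These lemmas explain why a constant $\theta$ suffices. An error at a small eigenvalue $\lambda$ enters the gradient with weight $\lambda$, and then creates new noise with weight $\lambda^{1/2}$. Its influence $k$ rounds later is therefore about $k^{-3}$. Two steps of size $h$ are at least about $\sqrt h$ rounds apart, so the amplification to be compensated is only $k^2$. The third lemma sums over all chains of such interactions.

\begin{lemma}\label{lem:chain}
Let $\omega(k)=(k^{-1/4}+1/\ell)/1200$, $D(k)=\omega(k)/k^2$ and $K\ge0$. Define
\[
Y_t=2h_t\Big(KD(t)+\sum_{0<s<t}Y_sD(t-s)\Big)\qquad(0<t<N).
\]
Then $\sum_{0<t<N}Y_t/(N-t)^2\le2\ell K/N^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

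We can now state the result for one cycle, in the original units.

\begin{theorem}\label{th:cycle}
There are absolute constants $\theta,c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $N$ be admissible for $T$, let $x_N=\mathrm{Cycle}(w,T,N)$ in either version, and put
\[
\Lambda^2=\nabla P(w)^T\big(\nabla^2P(w)+I/T\big)^{-1}\nabla P(w).
\]
\begin{itemize}
\item[(i)] If $P$ is quadratic, then $\E P(x_N)\le P(w)-c_0\Lambda^2$.
\item[(ii)] Suppose \eqref{eq:stable} holds on the ball of radius $\rho$, with $\delta=\sqrt\theta\,\ell^{-34}$ for SARAH or $\delta=\sqrt{\theta/m}\,\ell^{-34}$ for SVRG. Then, with probability at least $1/2$,
\[
P(x_N)\le P(w)-c_0\Lambda^2,\qquad T\|\nabla P(x_N)\|^2\le C_0\Lambda^2,
\qquad\text{and, for SARAH,}\quad\Omega\le\rho.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

A Newton step with regularization $1/T$ decreases the quadratic model of $P$ by an amount between $\Lambda^2/2$ and $\Lambda^2$. A cycle thus matches it at the cost \eqref{eq:cost}. We next consider multiple cycles. Put $\Delta_i=P(\widetilde w_i)-P_*$, and let $0<\varepsilon\le\Delta_0/2$.

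\begin{theorem}\label{th:quad}
Let $P$ be quadratic, and let $\widetilde w_i=\mathrm{Cycle}(\widetilde w_{i-1},1/\mu,N)$ with the least admissible $N$. Then $\E\Delta_i\le(1-c_0)^i\Delta_0$. Hence this predetermined schedule achieves $\E\Delta_i\le\varepsilon$ at cost
\begin{equation}\label{eq:opt}
O\big(J\,(n+\sqrt{n\kappa})\log(\Delta_0/\varepsilon)\big),
\end{equation}
where $J=1$ for SVRG and $J=O(\log\log(n+2))$ for SARAH.
\end{theorem}
\begin{proof}
Since $A+\mu I\preceq2A$, we have $\Lambda^2\ge\frac12\|\nabla P(w)\|_{A^{-1}}^2=P(w)-P_*$. Apply Theorem~\ref{th:cycle}(i) and \eqref{eq:cost}.
\end{proof}

\begin{theorem}\label{th:c2}
Under Assumptions~\ref{as1} and~\ref{as2} alone, run either version of Algorithm~\ref{alg:main} with $M=0$. The expected cost of reaching $\Delta_i\le\varepsilon$ is at most \eqref{eq:opt} plus a term that depends on the problem and on $\widetilde w_0$, but not on $\varepsilon$.
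\end{theorem}

\begin{theorem}\label{th:qsc}
Under Assumptions~\ref{as1}--\ref{as3}, let $R=\|\widetilde w_0-w_*\|$. The expected cost for MB-SARAH-TC to reach $\Delta_i\le\varepsilon$ is at most
\[
O\big(J\,(n+\sqrt{n\kappa})\log(\Delta_0/\varepsilon)\big)+\widetilde O\Big(n(1+MR)+\sqrt{n\kappa(1+MR)}\Big).
\]
Here $\widetilde O$ hides the factor $J$ and a fixed power of $\ln(e\kappa(1+MR))$. The method does not need to know $R$ or $\varepsilon$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{th:c2} and~\ref{th:qsc}]See Appendix~\ref{app:global}.\end{proof}

Since $\|\nabla P(\widetilde w_i)\|^2\le2L\Delta_i$, these results also bound the squared gradient norm, which is the accuracy measure of \cite{source}.

\section{Examples}
\label{sec:ex}

Consider data with $\|x_i\|\le1$ and a regularization parameter $0<\mu\le1$. Take $b=1$ and $\widetilde w_0=0$. The standard bound for constant-step SARAH and SVRG is $O((n+1/\mu)\log(\Delta_0/\varepsilon))$.

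\subsection{Least Squares}
For $f_i(w)=\frac12(x_i^Tw-y_i)^2+\frac\mu2\|w\|^2$, we can take $L=1+\mu$. By Theorem~\ref{th:quad}, changing only the first step size of each outer loop gives tail-averaged SVRG the complexity $O((n+\sqrt{n/\mu})\log(\Delta_0/\varepsilon))$. This holds for all data and in every dimension.

\subsection{Logistic Regression}
For $f_i(w)=\log(1+e^{-y_ix_i^Tw})+\frac\mu2\|w\|^2$ with $y_i=\pm1$, we can take $L=1/4+\mu$. The third derivative of the logistic loss is bounded in absolute value by its second derivative, so Assumption~\ref{as3} holds with $M=1$. Up to logarithms, Theorem~\ref{th:qsc} gives the complexity
\[
n(1+\|w_*\|)+\sqrt{n(1+\|w_*\|)/\mu}.
\]
For solutions of bounded norm, this is the rate of the accelerated methods. In both examples, all problem parameters of the rule are read off from the data.

\section{Conclusion}
\label{sec:concl}

Step size rules can accelerate variance-reduced methods to the optimal dependence $n+\sqrt{n\kappa}$. This holds uniformly on quadratics, asymptotically on all $C^2$ objectives, and globally on quasi-self-concordant objectives, with the additional factors stated above. The results are theoretical. We have not optimized the absolute constants or the powers of the logarithms, which are large, and we report no experiments. We do not know whether the factor $\log\log n$ is necessary for SARAH, or whether a rule built only from Barzilai--Borwein quotients can reach the same complexity.

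\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:window}}
\label{app:window}

The cases $k=1$ and $N=1$ are immediate, so let $k,N\ge2$. Let $r$ be the unique index in $(s,t)$ of largest valuation. The indices $r\pm2^{\nu(r)}$ have larger valuation, so they lie outside $(s,t)$. By \eqref{eq:size}, $4^{\nu(r)}\le20h_{s,t}$.

\emph{Large eigenvalues.} Let $\lambda>4$. Then $|p_i(\lambda)|\le h_i\lambda e^{-\lambda}\le4^{\nu(i)}/16$ for $i\ge1$. Every $i\ne r$ in the window satisfies $\nu(i)=\nu(|i-r|)$. Since $\sum_{i=1}^a\nu(i)\le a$, these valuations sum to at most $k-2$. Hence
\[
|p_{s,t}(\lambda)|\le4^{\nu(r)}4^{k-2}16^{-(k-1)}=4^{\nu(r)-k}.
\]
This proves the first claim. It also gives $|p(\lambda)|\le e^{-\lambda}N^24^{-N}\le1/(1+N^2\lambda)$.

\emph{Comparison with Chebyshev factors.} Now let $\lambda\le4$. On $[1,\infty)$, $H$ is increasing, $H(\chi)/\chi$ is decreasing, and $H(1)=1/4$. Define $\chi\ge1$ and $x\in(0,\pi/2]$ by $H(\chi)=1/\lambda$ and $\sin^2x=1/\chi$. Then $\lambda/8\le\sin^2x\le x^2\le\lambda$.

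Put $F_i(x)=1-\chi_i\sin^2x$. The number $\lambda h_i=H(\chi_i)/H(\chi)$ lies between $1$ and $\chi_i/\chi$. Therefore
\begin{equation}\label{eq:compare}
|p_i(\lambda)|\le|F_i(x)|,\qquad\text{and}\qquad
|p_i(\lambda)|\le\Big(1-\frac1{\ln^2(e^2\chi)}\Big)|F_i(x)|\quad\text{if }\chi_i\ge e\chi.
\end{equation}
The second bound uses $H(e\chi)/(eH(\chi))=1-\ln^{-2}(e^2\chi)$.

The double-angle formula gives $F_{2i}(x)F_{2i+1}(x)=F_i(2x)$ for $i\ge1$. By induction, for $a\ge1$ and every power of two $q$,
\begin{equation}\label{eq:block}
\prod_{i=aq}^{aq+q-1}F_i(x)=F_a(qx).
\end{equation}

\emph{The full product.} Since $F_1(x)=\cos^2x$,
\[
|p(\lambda)|\le\prod_{0\le j<\log_2N}\cos^2(2^jx)=\frac{\sin^2(Nx)}{N^2\sin^2x}.
\]
If $Nx\le\pi/2$, the factor $\cos^2(Nx/2)$ is at most $1/(1+N^2x^2/4)$. Otherwise one of the angles $2^jx$ lies in $[\pi/4,\pi/2]$, and the product is at most $\min\{1/2,8/(N^2\lambda)\}$. Both cases give the second claim.

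\emph{A general window.} Put $W(q)=\max\{1,2q^2x^2\}$. For the block in \eqref{eq:block}, let $Q=2^{\nu(aq)}$. Then $\chi_a\le2(Q/q)^2$ and $|F_a(qx)|\le\max\{1,\chi_a\sin^2(qx)\}$. Consequently,
\[
|F_a(qx)|\le\frac{W(Q)}{W(q)}\ \text{ if }2q^2x^2\le1,\qquad
|F_a(qx)|\le\frac{2W(Q)}{W(q)}\ \text{ otherwise}.
\]
Split each of $\{s+1,\dots,r-1\}$ and $\{r,\dots,t-1\}$ into blocks according to the binary expansion of its length, with larger blocks nearer to $r$. Each left block has $Q=q$. The first right block has $Q=2^{\nu(r)}$, and for each later right block, $Q$ is the length of the preceding block. The product of the ratios $W(Q)/W(q)$ thus telescopes to at most $W(2^{\nu(r)})$. Each length $q\le k$ occurs at most twice, so the factors $2$ contribute at most $4W(k)$. Hence
\begin{equation}\label{eq:untilted}
\prod_{s<i<t}|F_i(x)|\le C(1+\lambda k^2)(1+\lambda h_{s,t}).
\end{equation}

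Let $q_*$ be the least power of two with $\frac25q_*^2\ge e\chi$. Then $q_*\le15/\sqrt\lambda$. The window contains at least $k/q_*-1$ multiples of $q_*$, and the second bound in \eqref{eq:compare} applies to each of them. If $\lambda k^2\ge1$, then $\chi\le8k^2$, and together they gain a factor of at most
\[
C\exp\!\big(-ck\sqrt\lambda/\log_2^2(2k)\big)\le C\log_2^{16}(2k)\,(1+\lambda k^2)^{-4}.
\]
If $\lambda k^2<1$, no gain is needed. Combining this with \eqref{eq:untilted},
\[
|p_{s,t}(\lambda)|\le\Gamma(k)\frac{1+\lambda h_{s,t}}{(1+\lambda k^2)^3}.
\]
The first claim follows because $\varphi(\lambda)\le\lambda\le(1+\lambda k^2)/k^2$ and $\alpha+1\le3$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:round}}
\label{app:round}

We begin with an energy estimate. Suppose $e_0=0$, $0\preceq\eta_kA\preceq I$ and $e_{k+1}=(I-\eta_kA)e_k+\eta_kA^{1/2}z_k+q_k$. Then
\begin{equation}\label{eq:energy}
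\max\Big\{\max_k\|e_k\|,\ \Big(\sum_k\eta_k\|e_k\|_A^2\Big)^{1/2}\Big\}
\le\Big(\sum_k\eta_k\|z_k\|^2\Big)^{1/2}+\sum_k\|q_k\|.
\end{equation}
Indeed, when $q_k=0$, convexity of the square in each eigendirection gives $\|e_{k+1}\|^2\le\|e_k\|^2-\eta_k\|e_k\|_A^2+\eta_k\|z_k\|^2$. Sum this inequality. Then apply it, with $z=0$, to the response to each $q_k$, and use the triangle inequality.

\emph{Step 1: the linear trajectory.} Number the short steps of the round consecutively, with step sizes $\eta_k$ and $w_0=x-hg$. Their sum is at most $C$. Put $u_k=w_k-x$ and $\psi_k(\lambda)=\prod_{i<k}(1-\eta_i\lambda)$. Without noise and nonlinearity, $u_k$ would equal
\[
\bar u_k=-h\psi_k(A)g-A^{-1}(I-\psi_k(A))g.
\]
We have $\sum_{i<k}\eta_i\lambda\psi_i(\lambda)=1-\psi_k(\lambda)\le C\varphi(\lambda)$. It follows that
\begin{equation}\label{eq:ubar}
\sum_k\eta_k\|\bar u_k\|_A^2\le Cy^2,\qquad\|\bar u_k\|_\Phi\le Cy,\qquad\|\bar u_k\|\le C(1+h)\|g\|.
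\end{equation}
Let $v_k$ be the search direction, $E_k=v_k-G(w_k)$ and $e_k=u_k-\bar u_k$. By \eqref{eq:G}, applied to $x$ and $w_k$,
\begin{equation}\label{eq:erec}
e_{k+1}=(I-\eta_kA)e_k-\eta_kA^{1/2}z_k-\eta_kE_k,\qquad\|z_k\|\le\delta\|u_k\|_A.
\end{equation}
Put $U^2=\sum_k\eta_k\E\|u_k\|_A^2$. All expectations are finite, since there are finitely many sample paths.

Write $g^-$ and $g^+$ for the components of a vector $g$ in the eigenspaces of $A$ with $\lambda\le1$ and $\lambda>1$. Then $\|g^-\|_A\le y$, $\|g^+\|_{A^{-1}}\le y$ and $y\le(1+h)\|g\|_\Phi$. Steps 2--5 treat SARAH.

\emph{Step 2: accumulated noise.} Within epoch $j$, restart the index $k$ at zero and write $\eta=\sigma_j/m$. For the analysis, also form $v_m$. By \eqref{eq:G} and \eqref{eq:var2},
\begin{equation}\label{eq:vrec}
v_{k+1}=(I-\eta A)v_k+\eta A^{1/2}z_k'+\xi_{k+1},\quad
\|z_k'\|\le\delta\|v_k\|_A,\quad
\E\|\xi_{k+1}\|^2\le2\theta\sigma_j\eta\,\E\|v_k\|_A^2.
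\end{equation}
Put $Q_j^2=\sum_{k<m}\eta\E\|v_k\|_A^2$. The error $E_k=\sum_{i\le k}\xi_i$ is a martingale, so $\rms{E_k}\le\sqrt{2\theta\sigma_j}\,Q_j$ for $k\le m$. Define
\[
\mathcal E=\sqrt{2\theta}\sum_{j=1}^J\sigma_j^{3/2}Q_j.
\]
This bounds $\sum_k\eta_k\rms{E_k}$ over the whole round. From \eqref{eq:energy}--\eqref{eq:erec} we get $U\le Cy+\delta U+\mathcal E$, and hence
\begin{equation}\label{eq:U}
U\le C(y+\mathcal E),\qquad\rms{\max_k\|e_k\|}\le\delta U+\mathcal E.
\end{equation}

\emph{Step 3: the gradient at the end of an epoch.} Put $\hat v_k=v_k-g^-$. Expand the square in \eqref{eq:vrec} and use $\eta\|A\|\le\theta$. For small $\theta$,
\begin{align}
\E\|\hat v_{k+1}\|^2-\E\|\hat v_k\|^2
&\le\eta\,\E\Big[-\big(2-2\delta-\theta(1+\delta)^2-2\theta\big)\|v_k\|_A^2+2(1+\delta)y\|v_k\|_A\Big]\notag\\
&\le-\eta\E\|v_k\|_A^2+C\eta y^2.\label{eq:drift}
\end{align}
Let $X_j$ be the value of $\rms{G(\cdot)-g^-}$ at the end of epoch $j$, and let $X_0$ be its value just after the long step. Summing \eqref{eq:drift} gives
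\begin{equation}\label{eq:Q}
Q_j\le X_{j-1}+Cy.
\end{equation}
Since $\|A\|\le m$, \eqref{eq:G} gives $X_0\le\|g^+\|+2\sqrt m\,h\|g\|_A\le3my\le3y/\sigma_0$.

For $j\ge1$ we use a weighted estimate, as in the usual proof of parabolic smoothing. By \eqref{eq:G},
\[
\hat v_k=g^++Au_k+A^{1/2}z_k+E_k=A^{1/2}r_k+E_k,\qquad\|r_k\|\le y+2\|u_k\|_A.
\]
Taking the inner product with $\hat v_k$ gives $\|\hat v_k\|^2\le2(\|v_k\|_A+y)\|r_k\|+\|E_k\|^2$. Put $s_k=k\eta\le\sigma_j\le1$. From \eqref{eq:drift} and $s_{k+1}^2-s_k^2\le2\eta s_{k+1}$,
\begin{align*}
s_{k+1}^2\E\|\hat v_{k+1}\|^2-s_k^2\E\|\hat v_k\|^2
&\le\eta\,\E\big[-s_{k+1}^2\|v_k\|_A^2+Cy^2+4s_{k+1}(\|v_k\|_A+y)\|r_k\|+2\sigma_j\|E_k\|^2\big]\\
&\le C\eta\,\E\big[y^2+\|u_k\|_A^2+\sigma_j\|E_k\|^2\big].
\end{align*}
Sum over $k<m$. Using \eqref{eq:U}, $\sigma_j\rms{E_k}\le\mathcal E$ and $X_j\le\rms{\hat v_m}+\rms{E_m}$, we obtain
\begin{equation}\label{eq:X}
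\sigma_jX_j\le C(y+\mathcal E)\qquad(0\le j\le J).
\end{equation}

\emph{Step 4: the position error.} By \eqref{eq:Q}, \eqref{eq:X} and \eqref{eq:sigma},
\[
\mathcal E\le C\sqrt\theta\,(y+\mathcal E)\sum_{j=1}^J\frac{\sigma_j^{3/2}}{\sigma_{j-1}}\le C\sqrt\theta\,(y+\mathcal E).
\]
For small $\theta$, this gives $\mathcal E\le C\sqrt\theta\,y$. By \eqref{eq:U}, $\rms{\max_k\|e_k\|}\le C\sqrt\theta\,y$. This bounds $\zeta$, which is the last $e_k$. With \eqref{eq:ubar}, it also proves the maximal bound. Since $\sigma_{J-1}=2^{-1/3}$, we further have $X_{J-1},X_J,Q_J\le Cy$.

\emph{Step 5: the gradient error.} Let $u=\bar u+e$ be the displacement from $x$ at the start or the end of epoch $J$. Write $G(x+u)=g+Au+A^{1/2}z$ as in \eqref{eq:G}. Then
\[
\|u^-\|_A\le\|\bar u\|_\Phi+\|e\|,\qquad
\|u^+\|_A\le\|G(x+u)-g^-\|+y+\delta\|u\|_A.
\]
Thus $\rms{A^{1/2}u}\le Cy$ and $\rms{z}\le C\delta y$ at both times. At the end of the epoch, this is the claimed bound on $z$, and the identity for $G(x')$ follows from $g+A\bar u=p_t(A)g$.

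At the start of epoch $J$ we have $v_0=(g+A\bar u)+Ae+A^{1/2}z$. The matrix $V=(I-A/m)^m$ satisfies $V(g+A\bar u)=p_t(A)g$ and $\|VA\|,\|VA^{1/2}\|\le1$. Hence $\rms{Vv_0-p_t(A)g}\le C\sqrt\theta\,y$. By \eqref{eq:vrec}, \eqref{eq:energy} and the orthogonality of the $\xi_k$, $\rms{v_m-Vv_0}\le(\delta+\sqrt{2\theta})Q_J$. Since $G(x')=v_m-E_m$, we conclude that $\rms{G(x')-p_t(A)g}\le C\sqrt\theta\,y$. This completes the proof for SARAH.

\emph{Step 6: SVRG.} Here $\eta_k=\eta=1/m$, and sums run over $0\le k<2m$. The $E_k$ are martingale differences, and \eqref{eq:var2} gives $\sum_k\eta^2\E\|E_k\|^2\le2\theta U^2$. Split $e_k=e_k'+e_k''$ into the responses to the $z_k$ and to the $E_k$ in \eqref{eq:erec}. The first is controlled by \eqref{eq:energy}. The second satisfies
\[
\E\|e_{k+1}''\|^2\le\E\|e_k''\|^2-\eta\E\|e_k''\|_A^2+\eta^2\E\|E_k\|^2.
\]
Therefore $U\le Cy+(\delta+\sqrt{2\theta})U$, so $U\le Cy$.

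By summation by parts, each eigencoordinate of $e_k''$ is at most twice the largest absolute partial sum of that coordinate of the $\eta E_i$. Doob's inequality in each coordinate gives $\E\max_k\|e_k''\|^2\le32\theta U^2$. Hence $\rms{\max_k\|e_k\|}\le C\sqrt\theta\,y$. This proves the maximal bound and the bound on
\[
\zeta=\frac1m\sum_{k=m}^{2m-1}e_k=-\eta\sum_iW_i(A)(E_i+A^{1/2}z_i),\qquad
W_i(\lambda)=\frac1m\sum_{k=\max\{m,i+1\}}^{2m-1}(1-\eta\lambda)^{k-1-i}.
\]
Since $0\le\lambda W_i(\lambda)\le1$, we get $\rms{A\zeta}\le\sqrt{2\theta}\,U+C\delta\sqrt m\,U$. Finally, convexity gives $\rms{A^{1/2}(x'-x)}\le U$, so $\rms{z}\le\delta U$ and $\rms{A^{1/2}z}\le\delta\sqrt m\,U$. The assumption $\delta\sqrt m\le\sqrt\theta$ finishes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}

Give a chain of integers $s=t_0<t_1<\dots<t_q<t_{q+1}=t$, where $q\ge0$, the weight
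\[
\prod_{i=1}^q2h_{t_i}\prod_{i=0}^qD(t_{i+1}-t_i).
\]
For $0\le s<t\le N$, let $Z(s,t)$ be the total weight of the chains whose interior points have valuation at most $\min\{\nu(s),\nu(t)\}$. We prove $Z(s,t)\le2D(t-s)$ by induction on $t-s$.

Split a chain with $q\ge1$ at its leftmost interior point $r$ of largest valuation. The two pieces are counted by $Z(s,r)$ and $Z(r,t)$. Thus
\[
Z(s,t)\le D(t-s)+8\sum_rh_rD(r-s)D(t-r),
\]
where $s<r<t$ and $\nu(r)\le\min\{\nu(s),\nu(t)\}$. One of the two gaps is at least $(t-s)/2$. Since $D$ is decreasing and $D(k/2)\le5D(k)$,
\[
D(r-s)D(t-r)\le5D(t-s)\big(D(r-s)+D(t-r)\big).
\]
If $\nu(r)=j$, then both gaps are positive multiples of $2^j$, and $h_r\le4^j$. Consequently,
\[
\sum_rh_rD(r-s)\le\sum_{0\le j<\log_2N}\ \sum_{i\ge1}\frac{\omega(2^j)}{i^2}\le\frac{15}{1200}.
\]
The same bound holds with $t-r$ in place of $r-s$. Since $8\cdot5\cdot30=1200$, the induction is complete.

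For the pair $(0,N)$ the restriction on valuations is vacuous. Expanding the recursion for $Y_t$ therefore gives
\[
\sum_{0<t<N}Y_tD(N-t)=K\big(Z(0,N)-D(N)\big)\le KD(N).
\]
Now use $D(k)\ge1/(1200\ell k^2)$ and $D(N)\le2/(1200N^2)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:cycle}}
\label{app:cycle}

We analyze the extended run with $\tau=1$ and $\delta\le\sqrt\theta\,\ell^{-34}$. The constants in this proof do not depend on $\theta$ or on $\mathcal B$. Put $g_t=G(x_t)$ and $g=g_0$, so that $\Lambda=\|g\|_{(A+N^{-2}I)^{-1}}\le N\|g\|$. Define
\[
y_0=\|\Phi g\|_{A^{-1}}\le2\Lambda,\qquad y_t=h_t\rms{\Phi^{1/2}g_t}\quad(0<t<N).
\]
Let $\zeta_t,z_t$ be given by Lemma~\ref{lem:round} for round $t$, and put $\hat\zeta_t=\zeta_t^-+(A\zeta_t+A^{1/2}z_t)^+$. Since $h_t\ge1/4$ for $t\ge1$, averaging the bounds of that lemma gives $\rms{\hat\zeta_t}\le C\sqrt\theta\,y_t$ and $\rms{z_t}\le C\delta y_t$. Moreover,
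\begin{equation}\label{eq:duhamel}
g_t=p_{0,t}(A)\psi(A)g+\sum_{0\le s<t}p_{s,t}(A)\big(\Phi\hat\zeta_s+\Phi^{1/2}z_s^-\big)\qquad(1\le t\le N).
\end{equation}

\emph{Step 1: the feedback is bounded.} Apply Lemma~\ref{lem:window} to \eqref{eq:duhamel}. For the initial term and the term $s=0$, use $h_{0,t}\le t^2$ and $\psi(\lambda)(\lambda+N^{-2})^{1/2}\le\varphi(\lambda)^{1/2}+1/N$. For $0<t<N$, we obtain $\rms{\Phi^{1/2}g_t}\le I_t$ and $\rms{g_t}\le NI_t$, where, with $k=t-s$,
\[
I_t=\frac{C\ell^{16}\Lambda}{t^2}+C\sum_{0<s<t}\Gamma(k)\Big(\frac{\sqrt\theta}k+\delta\Big)\frac1{k^2}\Big(1+\frac{h_{s,t}}{k^2}\Big)y_s.
\]
We have $\Gamma(k)\le C\min\{\sqrt k,\ell^{16}\}$. For a small absolute $\theta$, it follows that $C\Gamma(k)(\sqrt\theta/k+\delta)\le\omega(k)^2$. The coefficient of $y_s$ is then at most $D(k)+h_{s,t}D(k)^2$. Since $D$ is decreasing, with $K=C\ell^{17}\Lambda$ we get
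\[
I_t\le KD(t)+\sum_{0<s<t}y_sD(t-s)+\sum_{0<r<t}D(t-r)\,h_r\sum_{0<s<r}y_sD(r-s).
\]
Let $Y_t$ be as in Lemma~\ref{lem:chain}. If $y_s\le Y_s$ for $0<s<t$, then $h_r\sum_{0<s<r}y_sD(r-s)\le Y_r/2$ for $r<t$, and so $y_t\le h_tI_t\le Y_t$. By induction, this holds for all $t$. Setting $Y_0=y_0$ and applying Lemma~\ref{lem:chain}, we obtain
\begin{equation}\label{eq:Ysum}
h_t\rms{g_t}\le NY_t,\qquad\sum_{t=0}^{N-1}\frac{Y_t}{(N-t)^2}\le\frac{C\ell^{18}\Lambda}{N^2},\qquad\sum_{t=0}^{N-1}Y_t\le C\ell^{18}\Lambda.
\end{equation}

\emph{Step 2: the final errors.} For $0<r<N$ we have $h_r\le4^{\nu(r)}\le(N-r)^2$, so $h_{s,N}\le(N-s)^2$. Lemma~\ref{lem:window} and \eqref{eq:Ysum} give
\begin{equation}\label{eq:end}
\sum_{s=0}^{N-1}\|\Phi^\alpha p_{s,N}(A)\|\,y_s\le C\ell^{34}N^{-2\alpha}\Lambda\qquad(0\le\alpha\le1).
\end{equation}
Because $\ell^{34}/N$ is bounded, $\ell^{34}(\sqrt\theta/N+\delta)\le C\sqrt\theta$. This is where the logarithms disappear. Put $\hat g=g_N-p(A)g$. From \eqref{eq:duhamel}, \eqref{eq:end} and $\Phi\preceq A$,
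\begin{equation}\label{eq:ghat}
\rms{A^{-1/2}\hat g}+N\rms{\hat g}\le C\sqrt\theta\,\Lambda.
\end{equation}

Write $x_N-w=\bar d+e$, where $\bar d=-A^{-1}(I-p(A))g$. Summing $g_{t+1}-g_t=A(x_{t+1}-x_t)+A^{1/2}z_t$ gives $Ae=\hat g-A^{1/2}\sum_sz_s$. Hence $\rms{A^{1/2}e}\le C\sqrt\theta\,\Lambda$. Together with \eqref{eq:duhamel}, the same identity gives
\[
e^-=\sum_{s=0}^{N-1}\Big(p_{s,N}(A)\zeta_s^--A^{-1/2}(I-p_{s,N}(A))z_s^-\Big).
\]
If $\lambda\le N^{-2}$, all $p_t(\lambda)$ lie in $[0,1]$. Both $1-p_{s,N}(\lambda)$ and $1-p(\lambda)$ are then at most $\lambda\sum_{t<N}(h_t+C)\le CN^2\lambda$. For larger $\lambda$, use Lemma~\ref{lem:window}. We obtain $|1-p_{s,N}(\lambda)|/\sqrt\lambda\le C\ell^{16}N$ for all $\lambda$, and also $\|\bar d\|_A\le C\Lambda$. Thus $\rms{e^-}\le C\ell^{34}(\sqrt\theta+\delta N)\Lambda\le C\sqrt\theta\,N\Lambda$. Since $\|e^+\|\le\|e\|_A$,
\begin{equation}\label{eq:efinal}
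\rms{X}\le C\sqrt\theta\,\Lambda,\qquad\text{where }X=\|e\|_{A+N^{-2}I}.
\end{equation}

\emph{Step 3: the decrease.} If $x_N\in\mathcal B$, then \eqref{eq:stable} and the bound on $p$ in Lemma~\ref{lem:window} give
\begin{align}
P(x_N)-P(w)&\le g^T(\bar d+e)+\tfrac{1+\delta}2\|\bar d+e\|_A^2\notag\\
&=-\tfrac12g^TA^{-1}(I-p(A)^2)g+e^Tp(A)g+\tfrac12\|e\|_A^2+\tfrac\delta2\|\bar d+e\|_A^2\notag\\
&\le-\Lambda^2/64+\Lambda X+X^2+C\delta\Lambda^2.\label{eq:decrease}
\end{align}
For a quadratic, take expectations and use \eqref{eq:efinal}. For small $\theta$, this proves (i) with $c_0=1/128$.

\emph{Step 4: staying in the ball.} By the maximal bound in Lemma~\ref{lem:round} and \eqref{eq:Ysum}, the expected largest distance of an iterate from $w$ is at most
\begin{equation}\label{eq:radius}
C\sum_{t=0}^{N-1}(1+h_t)\rms{g_t}\le C\|g\|+CN\ell^{18}\Lambda\le C\ell^{18}N^2\|g\|.
\end{equation}
For SARAH, $(1-p_t(\lambda))/\lambda=h_t\psi(\lambda)+\sum_k\eta_k\psi_k(\lambda)$, which differs from $\beta_t$ by at most $C(1+h_t)\varphi(\lambda)$. Hence $\rms{x_{t+1}-x_t+\beta_tg_t}$ is at most $Cy_t$ for $t\ge1$ and at most $C\|g\|$ for $t=0$. So the right side of \eqref{eq:radius} also bounds $\E\Omega$ for the extended run.

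Take $C_0$ large and apply Markov's inequality four times. With probability at least $1/2$, the extended run stays in the ball of radius $\rho$, $\Omega\le\rho$ in the case of SARAH, $X\le C\sqrt\theta\,\Lambda$, and $N\|\hat g\|\le C\sqrt\theta\,\Lambda$. On this event the extended run is the actual run, and \eqref{eq:decrease} gives the required decrease. Lemma~\ref{lem:window} gives $\|p(A)g\|\le C\Lambda/N$, so $N^2\|g_N\|^2\le C_0\Lambda^2$. Undoing the scaling proves (ii).\hfill$\square$

\subsection{Proof of Theorems~\ref{th:c2} and~\ref{th:qsc}}
\label{app:global}

Fix $\theta,c_0,C_0$ as above, and put $C_1=C_0/c_0$. Constants may now depend on these, but not on $C_2$. Since $\Lambda^2\le T\|\nabla P(w)\|^2$, a cycle satisfying the hypothesis of Theorem~\ref{th:cycle}(ii) is accepted with conditional probability at least $1/2$. The cost of a cycle is determined before it starts. So the expected cost of such cycles, up to a stopping time, is at most twice the expected cost of the accepted ones.

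Put $\gamma_i=\|\nabla P(\widetilde w_i)\|$, so that $2\mu\Delta_i\le\gamma_i^2\le2L\Delta_i$. An accepted cycle satisfies
\begin{equation}\label{eq:accept}
\Delta_{i-1}-\Delta_i\ge\frac{T_i\gamma_i^2}{C_1}\ge\frac{2\mu T_i}{C_1}\Delta_i,\qquad\gamma_i\le\sqrt{C_1}\,\gamma_{i-1}.
\end{equation}
A rejected cycle is replaced by a gradient step of size $1/L$. This gives $\Delta_i\le(1-1/\kappa)\Delta_{i-1}$, and increases neither the gradient norm nor the distance to $w_*$.

\emph{Theorem~\ref{th:c2}.} Here $T_i=1/\mu$, and $N$ and $\delta$ are fixed. Whether or not a cycle is accepted, $\Delta_i$ decreases by a fixed factor. Hence $\widetilde w_i\to w_*$ and $\rho\to0$ at a deterministic rate. By continuity of $\nabla^2P$, the hypothesis of Theorem~\ref{th:cycle}(ii) holds after a number of cycles independent of $\varepsilon$. By \eqref{eq:accept}, $O(\log(\Delta_0/\varepsilon))$ further accepted cycles suffice. Now use \eqref{eq:cost}.

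\emph{Theorem~\ref{th:qsc}.} Put $\Xi=\ln(e\kappa(1+M\gamma_0/\mu))$ and $\bar\ell=\Xi+\ln B$. Every cycle has $\ell\le C\bar\ell$. Since $B=C_2\Xi^{52}$ and $\bar\ell\le(53+\ln C_2)\Xi$, the choice of $C_2$ can make $B/\bar\ell^{52}$ larger than any given absolute constant. Every cycle also has
\[
\rho\le\bar\rho:=\frac{C\bar\ell^{18}}{BM}.
\]
For large $C_2$, we therefore have $e^{M\rho}\le1+\sqrt\theta\,\ell^{-34}$. By Assumption~\ref{as3}, Theorem~\ref{th:cycle}(ii) applies to every cycle. It remains to bound the cost of the accepted cycles on each sample path.

\emph{The final phase.} Put $\bar\Delta=\mu^2/(2LB^2M^2)$. Once $\Delta_{i-1}\le\bar\Delta$, all cycles are undamped and have $T_i\ge1/(2\mu)$. By \eqref{eq:accept}, the remaining accepted cycles cost at most \eqref{eq:opt}.

\emph{Counting the earlier cycles.} Let $I$ be any index with $\Delta_I>\bar\Delta$. Since $\Delta_0\le\gamma_0^2/(2\mu)$,
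\begin{equation}\label{eq:logs}
\max\{\ln(\Delta_0/\Delta_I),\ 2\ln(\gamma_0/\gamma_I)\}\le\ln(\kappa\Delta_0/\bar\Delta)\le2\bar\ell.
\end{equation}
Put $\bar R=2(R+1/M)$, and suppose for now that $\|\widetilde w_i-w_*\|\le\bar R$ for all $i\le I$. By convexity, $\Delta_i\le\gamma_i\bar R$ for these $i$. An accepted cycle $i\le I$ with $\gamma_i\ge\gamma_{i-1}/2$ then satisfies
\[
\frac{\Delta_i}{T_i\gamma_i^2}=\frac{(\mu+BM\gamma_{i-1})\Delta_i}{\gamma_i^2}\le\frac12+2BM\bar R.
\]
By \eqref{eq:accept} and \eqref{eq:logs}, there are at most $CBM\bar R\bar\ell$ such cycles. Each of them increases the gradient norm by at most the factor $\sqrt{C_1}$, and every other accepted cycle at least halves it. Using \eqref{eq:logs} again, the number of accepted cycles among $1,\dots,I+1$ is at most
\[
\bar K=CBM\bar R\bar\ell.
\]

\emph{The distance bound.} We show that $\|\widetilde w_{I+1}-w_*\|\le\bar R$, which justifies the supposition by induction. If some cycle $i\le I+1$ is undamped, then
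\[
\|\widetilde w_{I+1}-w_*\|\le\sqrt{2\Delta_{i-1}/\mu}\le\gamma_{i-1}/\mu\le1/(BM)\le\bar R.
\]
Otherwise every accepted cycle so far has $N\ge B$ and $\Omega\le\bar\rho$. Since $\nabla P(x_t)^T(x_t-w_*)\ge0$, each round satisfies
\[
\|x_{t+1}-w_*\|\le\big(\|x_t-w_*\|^2+\beta_t^2\|\nabla P(x_t)\|^2\big)^{1/2}+\|x_{t+1}-x_t+\beta_t\nabla P(x_t)\|.
\]
Iterate this over all rounds of the accepted cycles. For large $C_2$,
\[
\|\widetilde w_{I+1}-w_*\|\le\big(R^2+\bar K\bar\rho^2\big)^{1/2}+\frac{\bar K\bar\rho}B
\le R+C\bar R\Big(\frac{\bar\ell^{37}}B\Big)^{1/2}+C\bar R\,\frac{\bar\ell^{19}}B\le\bar R.
\]

\emph{The cost.} By \eqref{eq:accept}, \eqref{eq:logs} and $\mu T_i\le1$, the accepted cycles among $1,\dots,I+1$ satisfy $\sum_i\mu T_i\le C\bar\ell$. Cycle $i$ costs $O(J(nB+\sqrt{nLT_i}))$. By the Cauchy--Schwarz inequality, their total cost is
\[
O\Big(J\big(nB\bar K+\sqrt{n\kappa\bar K\bar\ell}\,\big)\Big).
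\]
Finally, $M\bar R=2(1+MR)$ and $\gamma_0\le LR$. So this is the second term in Theorem~\ref{th:qsc}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{svrg} R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NIPS, 2013.
\bibitem{proxsvrg} L. Xiao and T. Zhang, A proximal stochastic gradient method with progressive variance reduction, SIAM J. Optim. 24, 2014.
\bibitem{ms2gd} J. Kone\v{c}n\'y, J. Liu, P. Richt\'arik and M. Tak\'a\v{c}, Mini-batch semi-stochastic gradient descent in the proximal setting, IEEE J. Sel. Top. Signal Process. 10, 2016.
\bibitem{saga} A. Defazio, F. Bach and S. Lacoste-Julien, SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives, NIPS, 2014.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}, SARAH: A novel method for machine learning problems using stochastic recursive gradient, ICML, 2017.
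\bibitem{catalyst} H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, NIPS, 2015.
\bibitem{katyusha} Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, STOC, 2017.
\bibitem{lanzhou} G. Lan and Y. Zhou, An optimal randomized incremental gradient method, Math. Program. 171, 2018.
\bibitem{woodworth} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016.
\bibitem{arjevani} Y. Arjevani and O. Shamir, Dimension-free iteration complexity of finite sum optimization problems, NIPS, 2016.
\bibitem{source} Z. Yang, Z. Chen and C. Wang, Accelerating mini-batch SARAH by step size rules, arXiv:1906.08496, 2019.
\bibitem{mbsarah} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}, Stochastic recursive gradient algorithm for nonconvex optimization, arXiv:1705.07261, 2017.
\bibitem{liuye} K. Liu and Y. Ye, Silver rate is (almost) optimal for gradient descent: The strongly convex case, arXiv:2609.26873, 2026.
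\bibitem{young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32, 1953.
\bibitem{tan} C. Tan, S. Ma, Y.-H. Dai and Y. Qian, Barzilai--Borwein step size for stochastic gradient descent, NIPS, 2016.
\bibitem{bb} J. Barzilai and J. M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8, 1988.
\bibitem{tunefree} B. Li, L. Wang and G. B. Giannakis, Almost tune-free variance reduction, ICML, 2020.
\bibitem{pointsaga} A. Defazio, A simple practical accelerated method for finite sums, NIPS, 2016.
\bibitem{lebedev} V. I. Lebedev and S. A. Finogenov, Ordering of the iterative parameters in the cyclical Chebyshev iterative method, USSR Comput. Math. Math. Phys. 11, 1971.
\bibitem{agarwal} N. Agarwal, S. Goel and C. Zhang, Acceleration via fractal learning rate schedules, ICML, 2021.
\bibitem{necoara} I. Necoara, Faster randomized block Kaczmarz algorithms, SIAM J. Matrix Anal. Appl. 40, 2019.
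\bibitem{silver} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule, J. ACM 72, 2025.
\bibitem{yeliu} Y. Ye and K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152, 2026.
\bibitem{jeong} Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100, 2026.
\bibitem{adaptive} Adaptive gradient descent breaks the silver rate, arXiv:2612.38130.
\bibitem{randomized} On randomization in smooth convex optimization and beating the silver exponent, arXiv:2612.42935.
\bibitem{arcsine} J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790, 2024.
\bibitem{bach} F. Bach, Self-concordant analysis for logistic regression, Electron. J. Stat. 4, 2010.
\bibitem{doikov} N. Doikov, Minimizing quasi-self-concordant functions by gradient regularization of Newton method, arXiv:2308.14742, 2023.
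\end{thebibliography}

\end{document}
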